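\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\db}{\mathbf{db}}
\newcommand{\pdb}{\mathbf{D}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\call}{\sy{call}}
\newcommand{\ret}{\sy{ret}}
\newcommand{\upp}{\sy{up}}
\newcommand{\down}{\sy{down}}
\newcommand{\suc}{\sy{s}}
\newcommand{\nil}{\sy{o}}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\menu}[1]{\sy{menu}(#1)}
\newcommand{\req}[1]{\sy{req}(#1)}
\newcommand{\tree}{\sy{tree}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NL}{\mathbf{NL}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\AC}{\mathbf{AC}^0}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\newtheorem{corollary}{Corollary}
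\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf First-Order Expressibility of Certain Conjunctive\\ Query Answering under Primary Keys Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertain database may hold several tuples with the same primary key value, and a repair keeps one tuple for each such value. For a Boolean query $q$, the problem $\cqa{q}$ is to decide whether all repairs of a given uncertain database satisfy $q$. For conjunctive queries without self-join, the complexity of this problem can be read from the attack graph of $q$. We prove that, once self-joins are allowed, it is undecidable whether $\cqa{q}$ is first-order expressible. If $\PT\neq\NP$, it is also undecidable whether $\cqa{q}$ is in $\PT$, and whether it is $\coNP$-complete. These results hold for acyclic queries over two fixed relation names, and also for (possibly cyclic) queries over five binary relation names. In both cases the queries are constant-free and every primary key is a single attribute. The proof turns a counter machine and its input into one conjunctive query $q$ such that $\cqa{q}$ is first-order expressible if the machine accepts, $\coNP$-complete if it rejects, and $\NL$-complete if it runs forever. It also follows that no computable function bounds the length of shortest first-order rewritings.
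\end{abstract}

\section{Introduction}\label{sec:intro}

When two sources report different values for the same key, a database can keep both reports and leave the choice open. Such a database is called \emph{uncertain}. Its tuples fall into \emph{blocks}, one for each primary key value of each relation, and a \emph{repair} picks one tuple from every block. In consistent query answering~\cite{ABC99}, an answer is trusted if it does not depend on these picks. For a fixed Boolean query $q$, we write $\cqa{q}$ for the set of uncertain databases all of whose repairs satisfy $q$.

\begin{figure}[h]\centering
\begin{tabular}[t]{c|ll}
$\mathbf{State}$ & \underline{server} & state\\\cline{2-3}
& a & on\\\cline{2-3}
& b & on\\
& b & off\\\cline{2-3}
& c & off
\end{tabular}\qquad
\begin{tabular}[t]{c|ll}
$\mathbf{Next}$ & \underline{server} & successor\\\cline{2-3}
& a & b\\\cline{2-3}
& b & c
\end{tabular}
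\caption{An uncertain database with two repairs.}\label{fig:servers}
\end{figure}

Consider the database of Fig.~\ref{fig:servers} and the query
\[
\exists x\exists y\,\big(\mathbf{State}(\underline{x},\text{`on'})\land\mathbf{Next}(\underline{x},y)\land\mathbf{State}(\underline{y},\text{`off'})\big).
\]
Both repairs satisfy the query, with different witnesses. The same reasoning applies to a chain of any number of servers whose state is uncertain. Thus a \emph{self-join}, here the repeated use of $\mathbf{State}$, can make certain answering recursive.

In~\cite{W13}, Wijsen formulates the goal of this line of research as an algorithmic one: given a conjunctive query $q$, determine whether $\cqa{q}$ is first-order expressible, in $\PT$, or $\coNP$-complete. The first case matters most in practice, because certain answers can then be computed in SQL. He calls a $\PT$-$\coNP$-dichotomy \emph{effective} if an algorithm can tell its two sides apart, and he conjectures an effective dichotomy for acyclic queries without self-join. Koutris and Wijsen~\cite{KW17,KW21} reached the goal for all queries without self-join. Effective classifications have since been found for several classes of queries with self-joins~\cite{KOW21,KOW24,PSS24}.

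We show that the goal cannot be reached for conjunctive queries in general, or even for acyclic ones. Our contributions are the following.
\begin{enumerate}
\item From a counter machine $M$ and an input $n$, we compute a constant-free Boolean conjunctive query $q$ with single-attribute keys such that $\cqa{q}$ is first-order expressible if $M$ accepts $n$, $\coNP$-complete if $M$ rejects $n$, and $\NL$-complete otherwise. The query can be chosen acyclic over two relation names, with an attack graph that has no edges. Alternatively, without the requirement of acyclicity, it can be chosen over five binary relation names (Theorem~\ref{the:main}).
\item Hence it is undecidable whether $\cqa{q}$ is first-order expressible. This needs no complexity-theoretic assumption. If $\PT\neq\NP$, then membership in $\PT$ and $\coNP$-completeness are undecidable too, already on a class of acyclic queries for which the $\PT$-$\coNP$-dichotomy itself holds (Corollary~\ref{cor:undecidable}).
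\item The conjunctive queries without a first-order rewriting are not recursively enumerable, and no computable function bounds the length of shortest rewritings (Corollaries~\ref{cor:re} and~\ref{cor:size}).
\end{enumerate}

The proof has three ingredients. First, keys make a database behave like a heap of records, so that a constant denotes a possibly infinite tree and a conjunctive query can check one step of a tree rewrite system. Second, a rewriting has to be correct on all databases, including those that describe unreachable states of the computation. We therefore use a rewrite system in which \emph{all} runs are short if $M$ halts. Third, a system with several rules naturally gives a union of queries. We take their conjunction instead, and use the keys once more to ensure that, in any match, at most one conjunct depends on a real choice of the repair.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:pointer} introduces an intermediate query language, in which Section~\ref{sec:construction} gives the construction. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, Section~\ref{sec:undecidability} derives undecidability, and Section~\ref{sec:discussion} lists questions that remain. The Appendix contains the proofs of three helping lemmas.

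\section{More Related Work}\label{sec:related}

First-order rewritings for conjunctive queries under primary keys go back to Fuxman and Miller~\cite{FM07}. Wijsen~\cite{W12} introduced attack graphs and used them to decide first-order expressibility for acyclic queries without self-join. After the partial results on tractability in~\cite{KP12,W13,KS14}, it was shown that for every query $q$ without self-join, $\cqa{q}$ is first-order expressible, $\mathbf{L}$-complete, or $\coNP$-complete, and that the case can be determined in polynomial time~\cite{KW17,KW21}.

With self-joins, classifications are known for queries over one binary relation~\cite{AKV15}, for path queries~\cite{KOW21}, for rooted tree queries~\cite{KOW24}, and for queries with two atoms~\cite{PSS24}. The result closest to ours is due to Koutris, Ouyang, and Wijsen~\cite[Theorem~1.3]{KOW24}. They decide first-order expressibility for queries in which every key is a single variable, no atom repeats a variable, and each variable is the key of at most \emph{one} atom. Our acyclic queries satisfy the first two conditions, and each of their variables is the key of at most \emph{two} atoms. Fontaine~\cite{F15} gave earlier evidence that classification is difficult: a dichotomy for unions of conjunctive queries implies the dichotomy for conservative constraint satisfaction problems. That implication does not yield undecidability.

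Our problem resembles boundedness of Datalog programs, which is undecidable in general~\cite{GMSV93,HKMV95}, even for a single recursive rule~\cite{A89,M99}, but decidable for monadic programs~\cite{CGKV88}. Kikot et al.~\cite{KKPZ21} prove that first-order rewritability is 2ExpTime-hard for one conjunctive query under a covering axiom $T(x)\lor F(x)\leftarrow A(x)$, which behaves like a block of size two. Bienvenu et al.~\cite{BCLW14} show that rewritability of ontology-mediated queries is undecidable in the presence of functional roles. In our setting there is no program or ontology to work with, and a violated key gives the repair additional choices, which a rewriting has to handle.

We borrow two ideas. The first is that doubling an atom simulates a relation known to be consistent. This appears in~\cite{KW17}, and Hannula~\cite{H26} uses it in lower bounds for combined complexity. The second is Hooper's idea~\cite{H66} of letting a machine restart a simulation recursively, so that every long run contains a long faithful simulation; see~\cite{KO08,COT17} for later forms, and~\cite{HKMV95} for the use of Hooper's theorem in uniform boundedness. The rewrite system of Section~\ref{sec:rewrite} is a version of this idea, and we prove the properties that we need.

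\section{Preliminaries}\label{sec:prelim}

\paragraph{Databases and repairs.}
A relation name of \emph{signature} $[m,1]$ has arity $m$, and its first position, which we underline, is its primary key. No other signatures are needed here. An \emph{atom} is a relation name applied to variables and constants, and a \emph{fact} is an atom without variables. An \emph{uncertain database} is a finite set of facts. A \emph{block} consists of all its facts with a given relation name and a given key value. A \emph{repair} is a subset that contains exactly one fact of every nonempty block.

\paragraph{Queries.}
A \emph{Boolean conjunctive query}, or \emph{query} for short, is a finite set $q$ of atoms. A set of facts satisfies $q$ if it includes $\theta(q)$ for some valuation $\theta$ of the variables. The problem $\cqa{q}$ is always in $\coNP$. It is \emph{first-order expressible} if some first-order sentence, called a \emph{rewriting} of $q$, holds in exactly the uncertain databases that belong to $\cqa{q}$.

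\paragraph{Join trees and attack graphs.}
A query is \emph{acyclic} if it has a \emph{join tree}, that is, a tree on its atoms in which the atoms containing any given variable form a connected subtree. The edge between $F$ and $G$ is labeled by $\vars{F}\cap\vars{G}$. Let $F^{+,q}$ be the closure of the set $\key{F}$ of key variables of $F$ under the functional dependencies $\key{G}\to\vars{G}$ with $G\in q\setminus\{F\}$. The \emph{attack graph}~\cite{W12,W13} has an edge from $F$ to $G\neq F$ if no label on the path between them is included in $F^{+,q}$.

\paragraph{Complexity.}
Completeness refers to logspace many-one reductions. The class $\AC$ is nonuniform, and a database over a given finite domain is presented to a circuit by one bit for each possible fact. Every first-order expressible problem is in $\AC$, whereas the parity of a bit string cannot be computed in $\AC$~\cite{Aj83,FSS84}.

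\paragraph{Counter machines.}
A \emph{counter machine} has $k\geq1$ counters and finitely many states, among them a start state and two halting states $\sy{acc}$ and $\sy{rej}$. Every nonhalting state has one instruction. The instruction either increments a counter, or tests a counter for zero and decrements it if it is positive; it also names the next state for each outcome. The input is placed in the first counter, and the other counters start at zero. The machine \emph{accepts} if it reaches $\sy{acc}$ and \emph{rejects} if it reaches $\sy{rej}$. Counter machines compute all partial recursive functions~\cite{Mi67}.

\section{Pointer Queries}\label{sec:pointer}

It is convenient to separate the part of a database that is fixed from the part that a repair chooses.

\begin{definition}
A \emph{pointer database} $\pdb$ of \emph{width} $w$ consists of a finite set of \emph{nodes}, partial functions $h_1,\dots,h_w$ from nodes to nodes, and a set $\menu{d}$ of nodes for every node $d$. It is \emph{regular} if at each node either all $h_\ell$ are defined and the menu is nonempty, or no $h_\ell$ is defined and the menu is empty. A \emph{selection} $\sigma$ picks $\sigma(d)\in\menu{d}$ for every node $d$ with a nonempty menu, and is undefined elsewhere.

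A \emph{pointer query} $Q$ of width $w$ is a finite set of \emph{links} $h_\ell(x)=y$, with $1\leq\ell\leq w$, and \emph{tests} $\sigma(x)=y$, no two of which have the same left-hand side. The variable $x$ is called a \emph{source}, and the variable $y$ a \emph{target} of $x$. An \emph{embedding} maps the variables of $Q$ to nodes so that all links hold. A selection \emph{realizes} an embedding if all tests hold as well. We call $\pdb$ \emph{certain for} $Q$ if every selection realizes some embedding.
\end{definition}

\begin{definition}
Let $Q$ be a pointer query of width $w$.
\begin{itemize}
\item The query $\sy{bin}(Q)$ contains the atoms $H_\ell(\underline{x},y)$ and $H'_\ell(\underline{x},y)$ for every link $h_\ell(x)=y$, and the atom $V(\underline{x},y)$ for every test $\sigma(x)=y$.
\item The query $\sy{wide}(Q)$ contains, for every source $x$, the atoms
\[
R(\underline{x},y_1,\dots,y_w,y)\quad\text{and}\quad S(\underline{x},y_1,\dots,y_w).
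\]
Here $y_\ell$ is the target of the link for $h_\ell(x)$, and $y$ is the target of the test for $\sigma(x)$. Where $Q$ has no such link or test, a fresh variable is used.
\end{itemize}
The \emph{listing} of a regular pointer database is the following uncertain database. For $\sy{bin}$, it has the facts $H_\ell(\underline{d},h_\ell(d))$, $H'_\ell(\underline{d},h_\ell(d))$, and $V(\underline{d},e)$. For $\sy{wide}$, it has the facts $R(\underline{d},h_1(d),\dots,h_w(d),e)$ and $S(\underline{d},h_1(d),\dots,h_w(d))$. In both cases $d$ ranges over the nodes with a nonempty menu, and $e$ over $\menu{d}$.
\end{definition}

The next lemma is the doubling technique of~\cite{KW17}, in a form that permits self-joins.

\begin{lemma}\label{lem:twins}
Let $Q$ be a pointer query, and let $q$ be $\sy{bin}(Q)$ or $\sy{wide}(Q)$.
\begin{enumerate}
\item There are first-order formulas that define, on the active domain of any uncertain database $\db$, a pointer database that is certain for $Q$ if and only if $\db\in\cqa{q}$.
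\item A regular pointer database is certain for $Q$ if and only if its listing is in $\cqa{q}$.
\end{enumerate}
\end{lemma}

\section{From Machines to Queries}\label{sec:construction}

From here to the end of Section~\ref{sec:upper}, we fix a counter machine $M$ with $k$ counters and an input $n$.

\subsection{A Rewrite System}\label{sec:rewrite}

We use the \emph{symbols} $\nil$ of arity $0$, $\suc$ of arity $1$, $\call$, $\ret$, and $\down$ of arity $2$, $\upp$ of arity $3$, and the states of $M$, of arity $k$. The numeral $\suc^m(\nil)$ is written $\num{m}$. A configuration of $M$ is a term $p(\num{m_1},\dots,\num{m_k})$, where $p$ is a state. Each instruction gives one or two \emph{transitions} $\kappa\Rightarrow\kappa'$ between terms with variables. For example, if $k=1$, an increment gives $p(z)\Rightarrow p'(\suc(z))$, and a test gives $p(\nil)\Rightarrow p'(\nil)$ and $p(\suc(z))\Rightarrow p''(z)$. Let $\gamma_0,\gamma_1,\dots$ be the computation of $M$ on $n$, and let $T\in\mathbb{N}\cup\{\infty\}$ be its number of steps.

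The \emph{rules} are the following, where $i,j,c,K$ are variables. There is one rule R3 for each transition $\kappa\Rightarrow\kappa'$.
\[
\begin{array}{lrcl}
\text{R1:}&\call(\nil,K)&\to&\ret(\nil,K)\\
\text{R2:}&\call(\suc(j),K)&\to&\call(\nil,\upp(j,\gamma_0,K))\\
\text{R3:}&\ret(i,\upp(\suc(j),\kappa,K))&\to&\call(\suc(i),\upp(j,\kappa',K))\\
\text{R4:}&\ret(i,\upp(\nil,c,K))&\to&\call(i,\down(\nil,K))\\
\text{R5:}&\ret(\suc(i),\down(j,K))&\to&\call(i,\down(\suc(j),K))\\
\text{R6:}&\ret(\nil,\down(j,K))&\to&\ret(\suc(j),K)
\end{array}
\]

\begin{definition}
A \emph{tree} is a finite or infinite ground term over the symbols and one more leaf $\bot$. We write $u\to u'$ if the pair $(u,u')$ is obtained from a rule by substituting trees for its variables. Thus rules are applied at the root only, and at most one rule applies to any tree. A \emph{run} is a sequence $u_0\to u_1\to\cdots$ of trees. A tree is \emph{initial} if it is an instance of $\call(i,\nil)$, and \emph{final} if it is an instance of $\call(i,\upp(j,\sy{rej}(z_1,\dots,z_k),K))$.
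\end{definition}

The rules describe a recursive procedure with call stack $K$. On argument $m$, the procedure calls itself on $0,1,\dots,m-1$ and then on $m-1,\dots,1,0$. During the ascending half it simulates $M$ from $\gamma_0$, one step between consecutive calls, and it gets stuck if $M$ has already halted. The descending half forces the argument to grow in any long series of returns, even if the stack was not produced by earlier calls.

\begin{lemma}\label{lem:runs}
\begin{enumerate}
\item If $M$ halts on $n$, then there is a number $B$ such that every run, from any tree, has at most $B$ steps.
\item Some run leads from an initial tree to a final tree if and only if $M$ rejects $n$. In that case, there is such a run of finite trees without $\bot$.
\item If $M$ does not halt on $n$, then for every $L\geq1$ there is a run of $L$ steps that consists of finite trees without $\bot$. It can be generated in space $O(\log L)$.
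\end{enumerate}
\end{lemma}

\subsection{The Query}\label{sec:query}

The query consists of \emph{modules}: one for each rule, and two more called $\sy{or}$ and $\sy{nand}$. We use $\alpha,\beta$ for modules. The \emph{tags} are the symbols of Section~\ref{sec:rewrite}, together with new names $\sy{root}_\alpha$ and $\sy{mode}_\alpha$ for every module $\alpha$.

\paragraph{Fields.}
The \emph{fields} are
\[
\sy{one},\ \sy{zero},\ \sy{in},\ \sy{in}',\ \sy{out},\ \sy{out}',\quad
\sy{arg}_1,\dots,\sy{arg}_{\max(3,k)},\quad \sy{is}_g\ \text{ for every tag $g$}.
\]
Number them $\varphi_1,\dots,\varphi_N$ in this order. For a node $d$, put $d.\varphi_j=h_2(h_1^j(d))$, which may be undefined. In a pointer query, the \emph{equation} $x.\varphi_j=y$ abbreviates the links
\[
h_1(x)=x^{(1)},\quad h_1(x^{(1)})=x^{(2)},\quad\dots,\quad h_1(x^{(j-1)})=x^{(j)},\quad h_2(x^{(j)})=y.
\]
The \emph{auxiliary variables} $x^{(1)},x^{(2)},\dots$ are shared by all equations for $x$ and are not used in other equations.

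\paragraph{Tags and trees.}
Let $a\neq b$ be nodes. A node $d$ \emph{has tag $g$ relative to $(a,b)$} if $d.\sy{is}_g=a$ and $d.\sy{is}_{g'}=b$ for all other tags $g'$. Relative to a given pair, a node has at most one tag. The tree $\tree_{a,b}(d)$ is obtained by unfolding the following recursion, possibly forever. If the tag of $d$ is a symbol $g$ of arity $r$, and $d.\sy{arg}_1,\dots,d.\sy{arg}_r$ are defined, then
\[
\tree_{a,b}(d)=g\big(\tree_{a,b}(d.\sy{arg}_1),\dots,\tree_{a,b}(d.\sy{arg}_r)\big).
\]
In all other cases, $\tree_{a,b}(d)=\bot$.

The query has three global variables $t$, $f$, and $\mu$. By ``$x$ \emph{is tagged} $g$'' we mean the equations $x.\sy{is}_g=t$ and $x.\sy{is}_{g'}=f$ for all $g'\neq g$. For a term $\pi=g(\pi_1,\dots,\pi_r)$, the phrase ``$x$ \emph{matches} $\pi$'' stands for the following equations: $x$ is tagged $g$, and $x.\sy{arg}_j=x_j$ for $1\leq j\leq r$. Here $x_j$ is $\pi_j$ itself if $\pi_j$ is a variable, and otherwise $x_j$ is a fresh variable that matches $\pi_j$. By induction on $\pi$, if $\theta$ satisfies these equations and $a=\theta(t)$ differs from $b=\theta(f)$, then
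\begin{equation}\label{eq:match}
\tree_{a,b}(\theta(x))\ \text{ is the instance of $\pi$ under }\ z\mapsto\tree_{a,b}(\theta(z)).
\end{equation}

\begin{definition}\label{def:query}
Each module has an ordered list of variables called \emph{ports}, each of which is a $1$-port or a $0$-port.
\begin{itemize}
\item The module of a rule $\pi\to\pi'$ has a $1$-port that matches $\pi$, followed by a $0$-port that matches $\pi'$. The variables of the rule are shared between the two.
\item The module $\sy{or}$ has three $0$-ports, each matching its own copy of the term that defines initial trees.
\item The module $\sy{nand}$ has two $1$-ports, each matching its own copy of the term that defines final trees.
\end{itemize}
Module $\alpha$ also has a variable $\rho_\alpha$ tagged $\sy{mode}_\alpha$, a variable $r_\alpha$ tagged $\sy{root}_\alpha$, and the equation $r_\alpha.\sy{arg}_j=x$ for its $j$th port $x$. Every port $x$ of $\alpha$ comes with the equations $x.\sy{one}=t$ and $x.\sy{zero}=f$, and with the following test and equations, where $z_x$ is fresh:
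\[
\begin{array}{llllll}
\text{$1$-port:}&\sigma(x)=t,&x.\sy{out}=\mu,&x.\sy{out}'=\rho_\alpha,&x.\sy{in}=z_x,&x.\sy{in}'=z_x;\\
\text{$0$-port:}&\sigma(x)=f,&x.\sy{in}=\mu,&x.\sy{in}'=\rho_\alpha,&x.\sy{out}=z_x,&x.\sy{out}'=z_x.
\end{array}
\]
Variables are renamed so that distinct modules share only $t$, $f$, and $\mu$. The pointer query $Q_n$, of width $2$, is the union of all modules.
\end{definition}

No variable has two equations for the same field, so $Q_n$ is indeed a pointer query. The fields $\sy{in},\sy{in}',\sy{out},\sy{out}'$ will turn the conjunction of the modules into a disjunction. A node offers a real choice only if it can serve both as a $1$-port and as a $0$-port. Using such a node as a port of $\alpha$ forces $\mu=\rho_\alpha$, and this can hold for only one $\alpha$ at a time.

\paragraph{Making the query acyclic.}
The input $n$ occurs in $Q_n$ only through the numeral $\num{n}$ in $\gamma_0$, in rule R2. This numeral gives variables $e_0,\dots,e_n$, where $e_0$ is tagged $\nil$, and for $j\geq1$, $e_j$ is tagged $\suc$ and $e_j.\sy{arg}_1=e_{j-1}$. For $0\leq j\leq n$, let $X_j$ consist of $t$, $f$, $e_j$, the auxiliary variables of $e_j$, and $e_{j-1}$ if $j\geq1$. Let $X_{n+1}$ consist of all variables of $Q_n$ except $e_0,\dots,e_{n-1}$ and the auxiliary variables of $e_0,\dots,e_n$. Choose $w$, depending on $M$ only, such that all these sets have at most $w-2$ elements.

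The pointer query $Q_n^+$, of width $w$, extends $Q_n$ with fresh \emph{guard} variables $g_0,\dots,g_{n+1}$, and with the link $h_{2+i}(g_j)=x$ whenever $x$ is the $i$th variable of $X_j$. Our two queries are
\[
q_n=\sy{wide}(Q_n^+)\qquad\text{and}\qquad q_n'=\sy{bin}(Q_n).
\]
Both are constant-free, and $q_n'$ uses only the five relation names $H_1,H_1',H_2,H_2',V$.

\begin{lemma}\label{lem:syntax}
The query $q_n$ is acyclic and its attack graph has no edges. No atom of $q_n$ repeats a variable, and every variable is the key of at most two atoms.
\end{lemma}

\section{Intractability and Inexpressibility}\label{sec:lower}

Both lower bounds come from propositional formulas whose implications follow a run.

\begin{definition}
Let $u_0\to\dots\to u_L$ be a run of finite trees without $\bot$. A \emph{formula along} this run has finitely many propositional variables. Each variable has a \emph{layer} in $\{0,\dots,L\}$ and a nonempty set of \emph{allowed values} included in $\{0,1\}$. The formula is a set of \emph{constraints} of the following kinds:
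\begin{enumerate}
\item $\neg p\lor p'$, where $p$ is in some layer $j-1$ and $p'$ is in layer $j$;
\item $p_1\lor p_2\lor p_3$ with all variables in layer $0$, provided that $u_0$ is initial;
\item $\neg p_1\lor\neg p_2$ with both variables in layer $L$, provided that $u_L$ is final.
\end{enumerate}
A constraint may repeat a variable. The formula is \emph{satisfiable} if some assignment of allowed values satisfies all constraints.
\end{definition}

\begin{lemma}\label{lem:encode}
Let $q\in\{q_n,q_n'\}$. Given a run and a formula $\Psi$ along it, one can compute in logarithmic space an uncertain database $\db_\Psi$, whose constants include the constraints of $\Psi$, with the following property. For every $Y\subseteq\Psi$, the database obtained from $\db_\Psi$ by deleting all facts with key value in $Y$ belongs to $\cqa{q}$ if and only if $\Psi\setminus Y$ is unsatisfiable.
\end{lemma}

\begin{proof}
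We construct a regular pointer database and let $\db_\Psi$ be its listing. There are three nodes $0,1,\star$ with empty menus, at which no $h_\ell$ is defined. A \emph{record} is a new node $d$ that comes with private nodes $d^{(1)},\dots,d^{(N)}$. These are chained from $d$ by $h_1$, and $h_2(d^{(j)})$ holds the value of field $\varphi_j$. Every record is given a tag relative to $(1,0)$. At nodes other than $0,1,\star$, all unspecified values of the $h_\ell$ are $\star$, and all unspecified menus are $\{\star\}$.

For $1\leq j\leq L$, let $\alpha_j$ be the module of the rule used in $u_{j-1}\to u_j$. Put $\alpha_0=\sy{or}$ and $\alpha_{L+1}=\sy{nand}$. The \emph{module of a constraint} of the first, second, or third kind is $\alpha_j$, $\sy{or}$, or $\sy{nand}$, respectively. We create the following records.
\begin{enumerate}
\item For every module $\alpha$, a record $m_\alpha$ with tag $\sy{mode}_\alpha$.
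\item For every tree $v=g(v_1,\dots,v_r)$ that is a subtree of some $u_j$, one record $\langle v\rangle$ with tag $g$ and with $\langle v\rangle.\sy{arg}_i=\langle v_i\rangle$.
\item For every variable $p$ in layer $j$, a record $p$ with the same tag and arguments as $\langle u_j\rangle$, and with
\[
p.\sy{one}=1,\quad p.\sy{zero}=0,\quad p.\sy{in}=p.\sy{in}'=m_{\alpha_j},\quad p.\sy{out}=p.\sy{out}'=m_{\alpha_{j+1}}.
\]
Its menu is the set of allowed values of $p$.
\item For every constraint $C$, with module $\alpha$, a record $C$ with tag $\sy{root}_\alpha$ whose arguments are the variables of $C$, in order.
\item For every ordered pair $(\alpha,\beta)$ of distinct modules, a \emph{padding copy} of module $\beta$. It has a new record for each tagged variable of $\beta$ other than $\rho_\beta$. The fields of these records are given by the equations of $\beta$, where $t,f,\mu,\rho_\beta$ are read as $1,0,m_\alpha,m_\beta$, and all other untagged variables on right-hand sides are read as $\star$. Copies of $1$-ports have menu $\{1\}$, and copies of $0$-ports have menu $\{0\}$.
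\end{enumerate}
If $q=q_n$, we finally add, for every $(w-2)$-tuple of the nodes created so far, a node whose values under $h_3,\dots,h_w$ form this tuple. Then every embedding of $Q_n$ into the earlier nodes extends to $Q_n^+$. The whole construction takes logarithmic space.

We now determine all embeddings $\theta$ of $Q_n$. The last field $\varphi_N$ is defined at records only, so $\theta(r_\beta)$ is a record for every $\beta$. Exactly one field $\sy{is}_g$ of this record has value $1$, and the others have value $0$. Since $\theta(f)$ is the value of at least two of these fields, $\theta(f)=0$. It follows that $\theta(t)=1$ and that $\theta(r_\beta)$ has tag $\sy{root}_\beta$. Every variable of module $\beta$ is reached from $r_\beta$ by links, so $\theta(r_\beta)$ determines $\theta$ on that module. There are two possibilities:
\begin{itemize}
\item $\theta(r_\beta)$ is a constraint with module $\beta$, and then $\theta(\mu)=m_\beta$;
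\item $\theta(r_\beta)$ is the root of a padding copy $(\alpha,\beta)$, and then $\theta(\mu)=m_\alpha$ with $\alpha\neq\beta$.
\end{itemize}
All modules share $\mu$. So there is exactly one module $\alpha$ whose root is mapped to a constraint $C$, and every other module $\beta$ is mapped to the padding copy $(\alpha,\beta)$.

Conversely, every constraint $C$ arises in this way. Indeed, map the ports of its module $\alpha$ to the variables of $C$, both $\mu$ and $\rho_\alpha$ to $m_\alpha$, each $z_x$ to the mode record prescribed in item~3, and the variables that stand for proper subterms to the corresponding records $\langle v\rangle$. A variable on both sides of a rule stands for the same tree on both sides, and thus for the same record. The padding copies satisfy the equations of the other modules by construction.

Tests in padding copies hold under every selection. Hence an embedding that belongs to $C$ is realized exactly when the selected truth values falsify $C$. So the pointer database is certain if and only if $\Psi$ is unsatisfiable.

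Deleting the facts with key value in $Y$ leaves the listing of a regular pointer database in which the nodes of $Y$ have no fields and empty menus. No other record is affected, so precisely the embeddings that belong to constraints in $Y$ disappear. Lemma~\ref{lem:twins}(2) completes the proof.
\end{proof}

\begin{theorem}\label{the:lower}
Let $q\in\{q_n,q_n'\}$. If $M$ rejects $n$, then $\cqa{q}$ is $\coNP$-complete. If $M$ does not halt on $n$, then $\cqa{q}$ is $\NL$-hard. In both cases, $\cqa{q}$ is not in $\AC$.
\end{theorem}

\begin{proof}
\textbf{Case $M$ rejects $n$.}
By Lemma~\ref{lem:runs}(2), we can fix a run $u_0\to\dots\to u_L$ of finite trees from an initial tree to a final tree. Let $\psi$ be a formula in 3CNF. For each literal $l$ over its variables and each $j\in\{0,\dots,L\}$, take a variable $(l,j)$ in layer $j$, with both values allowed. The constraints are
\begin{itemize}
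\item $\neg(l,j-1)\lor(l,j)$ for all $l$ and $1\leq j\leq L$;
\item $(l_1,0)\lor(l_2,0)\lor(l_3,0)$ for every clause $l_1\lor l_2\lor l_3$ of $\psi$;
\item $\neg(x,L)\lor\neg(\neg x,L)$ for every variable $x$ of $\psi$.
\end{itemize}
A model of $\psi$ satisfies these constraints if we give $(l,j)$ the value of $l$. Conversely, if the constraints are satisfied, then the literals $l$ for which $(l,0)$ is true meet every clause and include no complementary pair. By Lemma~\ref{lem:encode}, unsatisfiability of 3CNF formulas reduces to $\cqa{q}$.

\textbf{Case $M$ does not halt on $n$.}
Consider a directed graph with $L$ vertices, among them $a$ and $b$. Generate a run of $L$ steps by Lemma~\ref{lem:runs}(3). Take a variable $(v,j)$ in layer $j$ for every vertex $v$ and $0\leq j\leq L$, and the constraint $\neg(v,j-1)\lor(v',j)$ whenever $v=v'$ or $(v,v')$ is an edge. Allow only $1$ for $(a,0)$, only $0$ for $(b,L)$, and both values elsewhere. This formula is unsatisfiable if and only if $b$ is reachable from $a$. By Lemma~\ref{lem:encode}, $\cqa{q}$ is $\NL$-hard.

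\textbf{Circuits.}
For $m\geq1$, take variables $(c,j)$ with $c\in\{0,1\}$ and $0\leq j\leq m$, and all $4m$ clauses $\neg(c,j-1)\lor(c',j)$. Require $(0,0)$ to be true and $(1,m)$ to be false. Given bits $b_1,\dots,b_m$, keep only the clauses with $c'=c\oplus b_j$. The result is unsatisfiable if and only if an odd number of the bits are $1$.

If $M$ does not halt, the full formula is a formula along a run of $m$ steps. If $M$ rejects, write it in 3CNF by repeating literals and apply the translation of the first case, which represents each clause by a single constraint. In both cases Lemma~\ref{lem:encode} gives one database, of size polynomial in $m$, from which we delete facts according to the bits. The presence of each fact depends on at most one bit. Thus $\AC$ circuits for $\cqa{q}$ would give $\AC$ circuits for parity.
\end{proof}

\section{Tractability}\label{sec:upper}

We now show that arbitrary databases behave essentially like those of Section~\ref{sec:lower}. Let $Q\in\{Q_n,Q_n^+\}$, and let $\pdb$ be any pointer database of the same width.

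\begin{definition}
The set of values \emph{requested} at a node $d$ is
\[
\req{d}=\{\theta(y)\mid\text{$\theta$ is an embedding, $\sigma(x)=y$ is a test of $Q$, and $\theta(x)=d$}\}.
\]
By the equations $x.\sy{one}=t$ and $x.\sy{zero}=f$, a $1$-port can only request $d.\sy{one}$, and a $0$-port can only request $d.\sy{zero}$. A node $d$ is \emph{free} if $\menu{d}=\emptyset$ or $\menu{d}\not\subseteq\req{d}$. A node that is not free has a menu of size one or two, and it is called \emph{Boolean} if the size is two. For a Boolean node $d$ we have $\menu{d}=\req{d}=\{d.\sy{one},d.\sy{zero}\}$, and we put $\tree(d)=\tree_{d.\sy{one},\,d.\sy{zero}}(d)$.

An embedding $\theta$ is \emph{viable} if, for every test $\sigma(x)=y$, the node $\theta(x)$ is not free and $\theta(y)\in\menu{\theta(x)}$. We use Boolean nodes as propositional variables. The clause $C_\theta$ contains the literal $\neg d$ for each Boolean node $d$ that is the image of a $1$-port, and the literal $d$ for each Boolean node $d$ that is the image of a $0$-port. Let $\Phi$ be the set of the clauses $C_\theta$ with $\theta$ viable.
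\end{definition}

\begin{lemma}\label{lem:cnf}
$\pdb$ is certain for $Q$ if and only if $\Phi$ is unsatisfiable.
\end{lemma}

\begin{proof}
Call a selection \emph{cautious} if it picks a value outside $\req{d}$ at every free node $d$ with a nonempty menu. A cautious selection realizes no embedding that maps a port to a free node. Hence any selection can be made cautious, by changing it at free nodes, without realizing a new embedding. So it suffices to consider cautious selections.

A cautious selection $\sigma$ defines the assignment in which a Boolean node $d$ is true if $\sigma(d)=d.\sy{one}$ and false if $\sigma(d)=d.\sy{zero}$. Every assignment arises in this way. The selection realizes $\theta$ if and only if $\theta$ is viable and the assignment falsifies $C_\theta$.
\end{proof}

A clause could, a priori, contain literals from all modules. The next lemma excludes this.

\begin{lemma}\label{lem:shape}
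Every nonempty clause of $\Phi$ has one of the following forms:
\begin{enumerate}
\item a single literal;
\item $\neg d\lor e$ with $\tree(d)\to\tree(e)$;
\item at most three positive literals, on nodes whose trees are initial;
\item at most two negative literals, on nodes whose trees are final.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ be a Boolean node. Two distinct values are requested at $d$. So some embedding maps a $1$-port to $d$, which gives $d.\sy{in}=d.\sy{in}'$, and some embedding maps a $0$-port to $d$, which gives $d.\sy{out}=d.\sy{out}'$.

Now let $\theta$ be any embedding that maps a port $x$ of a module $\alpha$ to $d$. If $x$ is a $1$-port, then $\theta(\mu)=d.\sy{out}=d.\sy{out}'=\theta(\rho_\alpha)$. If $x$ is a $0$-port, then $\theta(\mu)=d.\sy{in}=d.\sy{in}'=\theta(\rho_\alpha)$. Moreover, $\theta(t)=d.\sy{one}$ and $\theta(f)=d.\sy{zero}$ are distinct. Hence $\theta(\mu)$ has tag $\sy{mode}_\alpha$ relative to $(\theta(t),\theta(f))$.

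A node has at most one tag relative to this pair. Therefore all ports that $\theta$ maps to Boolean nodes belong to the same module. The trees of these nodes are all defined relative to $(\theta(t),\theta(f))$, so the claim follows from~\eqref{eq:match} and Definition~\ref{def:query}.
\end{proof}

\begin{theorem}\label{the:upper}
Let $q\in\{q_n,q_n'\}$. If $M$ does not reject $n$, then $\cqa{q}$ is in $\NL$. If $M$ accepts $n$, then $\cqa{q}$ is first-order expressible.
\end{theorem}

\begin{proof}
Assume that $M$ does not reject $n$. Given $\db$, let $\pdb$ be the pointer database of Lemma~\ref{lem:twins}(1), and define $\Phi$ as above. By Lemma~\ref{lem:cnf}, $\db\in\cqa{q}$ if and only if $\Phi$ is unsatisfiable.

Let $G$ be the directed graph on the Boolean nodes that has an edge $(d,e)$ for every clause $\neg d\lor e$ of $\Phi$. By Lemma~\ref{lem:shape}, the trees along a path of $G$ form a run. Let $W^+$ be the set of nodes reachable from a node $d$ such that the unit clause $d$ is in $\Phi$. Let $W^-$ be the set of nodes that can reach a node $d$ such that the unit clause $\neg d$ is in $\Phi$. Paths of length zero are allowed.

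\begin{sublemma}\label{sub:criterion}
$\Phi$ is unsatisfiable if and only if it contains the empty clause, a positive clause with all its nodes in $W^-$, or a negative clause with all its nodes in $W^+$.
\end{sublemma}

\begin{proof}[Proof of Sublemma~\ref{sub:criterion}]
Every model of $\Phi$ makes $W^+$ true and $W^-$ false, so the condition is sufficient. Suppose that it fails. Let $I$ be the set of Boolean nodes outside $W^-$ whose trees are initial. Make a node true if it is in $W^+$ or is reachable from $I$, and false otherwise. We check the forms listed in Lemma~\ref{lem:shape}.

The true nodes are closed under edges, so all clauses $\neg d\lor e$ hold. A positive unit clause holds because its node is in $W^+$. Any other positive clause has a node outside $W^-$, and this node is in $I$.

Every negative clause has a node $d\notin W^+$, and it suffices to show that $d$ is not reachable from $I$. If the clause is a unit clause, then every node that reaches $d$ lies in $W^-$ and hence outside $I$. Otherwise $\tree(d)$ is final. Since $M$ does not reject $n$, Lemma~\ref{lem:runs}(2) shows that no path leads from $I$ to $d$.
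\end{proof}

An embedding is a tuple of nodes of fixed length. Therefore the notions of embedding, requested value, free node, Boolean node, and viable embedding are first-order definable in $\pdb$, and hence in $\db$. The same holds for membership in $\Phi$ of a clause with at most three literals of given signs. The condition of Sublemma~\ref{sub:criterion} can thus be verified in $\NL$, by guessing a clause and at most three paths of $G$.

If $M$ accepts $n$, then by Lemma~\ref{lem:runs}(1) every path of $G$ has at most $B$ edges, where $B$ does not depend on $\db$. Reachability in $G$ is then first-order definable, and so is the condition of Sublemma~\ref{sub:criterion}.
\end{proof}

\section{Undecidability}\label{sec:undecidability}

Lemma~\ref{lem:syntax} and Theorems~\ref{the:lower} and~\ref{the:upper} together give our main result.

\begin{theorem}\label{the:main}
From a counter machine $M$ and an input $n$, one can compute constant-free Boolean conjunctive queries $q_n$ and $q_n'$ of the following forms.
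\begin{itemize}
\item The query $q_n$ uses two relation names, of signatures $[w+2,1]$ and $[w+1,1]$, where $w$ depends on $M$ only. It is acyclic, its attack graph has no edges, no atom repeats a variable, and each variable is the key of at most two atoms.
\item The query $q_n'$ uses five relation names of signature $[2,1]$.
\end{itemize}
For $q\in\{q_n,q_n'\}$, the following hold.
\begin{enumerate}
\item If $M$ accepts $n$, then $\cqa{q}$ is first-order expressible.
\item If $M$ does not halt on $n$, then $\cqa{q}$ is $\NL$-complete and not in $\AC$.
\item If $M$ rejects $n$, then $\cqa{q}$ is $\coNP$-complete and not in $\AC$.
\end{enumerate}
\end{theorem}

From now on, let $M$ be a counter machine that evaluates the $n$th partial recursive function on $n$, accepts if the result is $0$, and rejects if the result is any other number. Let $A$ be the set of accepted inputs and $A'$ the set of rejected inputs. Both are recursively enumerable. They are \emph{recursively inseparable}: no decidable set includes $A$ and is disjoint from $A'$. Indeed, if $n$ were an index of the characteristic function of such a set, then $n$ could be neither inside nor outside the set. In particular, the complements of $A$ and $A'$ are not recursively enumerable.

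Let $\mathcal{Q}$ be either $\{q_n\mid n\geq0\}$ or $\{q_n'\mid n\geq0\}$. This is a class of queries over a fixed schema. It is decidable, because the $n$th query has more than $n$ atoms. For every $q\in\mathcal{Q}$, the problem $\cqa{q}$ is in $\PT$ or $\coNP$-complete.

\begin{corollary}\label{cor:undecidable}
The following questions about a given Boolean conjunctive query $q$ are undecidable, even for $q\in\mathcal{Q}$.
\begin{enumerate}
\item Is $\cqa{q}$ first-order expressible? Is it in $\AC$?
\item Provided that $\PT\neq\NP$: is $\cqa{q}$ in $\mathbf{L}$? Is it in $\NL$? Is it in $\PT$? Is it $\coNP$-complete?
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{the:main}, each question has one answer for all $n\in A$ and the opposite answer for all $n\in A'$. An algorithm for it would separate $A$ from $A'$.
\end{proof}

For queries without self-join, a cycle in the attack graph certifies that no rewriting exists, and the absence of strong cycles certifies tractability~\cite{KW17}. The next corollary rules out complete systems of such certificates in general.

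\begin{corollary}\label{cor:re}
The set of queries $q\in\mathcal{Q}$ such that $\cqa{q}$ is not first-order expressible is not recursively enumerable. If $\PT\neq\NP$, then neither is the set of queries $q\in\mathcal{Q}$ such that $\cqa{q}$ is in $\PT$. The same holds with the class of all Boolean conjunctive queries in place of $\mathcal{Q}$.
\end{corollary}

\begin{proof}
The $n$th query is in the first set exactly if $n\notin A$. If $\PT\neq\NP$, it is in the second set exactly if $n\notin A'$.
\end{proof}

\begin{corollary}\label{cor:size}
There is no computable function $b$ such that every $q\in\mathcal{Q}$ that has a rewriting has one of length at most $b(|q|)$.
\end{corollary}

\begin{proof}
Suppose that $b$ exists. Up to renaming variables and constants, there are finitely many sentences of length at most $b(|q|)$ over the schema of $q$. Since $q$ is constant-free, such a renaming preserves the property of being a rewriting. Thus $q$ has no rewriting if and only if each of these finitely many sentences gives the wrong answer on some uncertain database. This condition is recursively enumerable, contrary to Corollary~\ref{cor:re}.
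\end{proof}

\section{Discussion}\label{sec:discussion}

Conjecture~2 of~\cite{W13} asserts that acyclic queries without self-join have a $\PT$-$\coNP$-dichotomy, and that this dichotomy is effective. With self-joins, the two assertions come apart. If $\PT\neq\NP$, the acyclic queries $q_n$ satisfy the first and not the second. Our results therefore do not settle whether all conjunctive queries have a dichotomy. They show that, if $\PT\neq\NP$, such a dichotomy cannot come with a decidable criterion.

The same paper observes that tractable cases of $\cqa{q}$ appear to need more elaborate algorithms than tractable cases of probabilistic query evaluation. For queries without self-join and for path queries, one simple algorithm was later shown to suffice~\cite{FPSS23}. Corollary~\ref{cor:re} does not exclude a single algorithm for all tractable queries. However, if $\PT\neq\NP$, one could not even enumerate the queries that such an algorithm solves in polynomial time.

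Some gaps remain between our results and the known classifications. Over binary relations with single-attribute keys, one relation name is understood~\cite{AKV15} and five lead to undecidability; we do not know the smallest number that does. Our acyclic queries have large arity, and our binary queries have cycles. We leave open whether first-order expressibility is decidable for queries that are both acyclic and binary.

\begin{thebibliography}{99}\small
\bibitem{A89} S.~Abiteboul. Boundedness is undecidable for Datalog programs with a single recursive rule. \emph{Inf. Process. Lett.} 32(6), 1989.
\bibitem{AKV15} F.~Afrati, P.~Kolaitis, and A.~Vasilakopoulos. Consistent answers of conjunctive queries on graphs. arXiv:1503.00650, 2015.
\bibitem{Aj83} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures. \emph{Ann. Pure Appl. Logic} 24, 1983.
\bibitem{ABC99} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.
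\bibitem{BCLW14} M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.} 39(4), 2014.
\bibitem{COT17} J.~Cassaigne, N.~Ollinger, and R.~Torres-Avil\'es. A small minimal aperiodic reversible Turing machine. \emph{J. Comput. Syst. Sci.} 84, 2017.
\bibitem{CGKV88} S.~Cosmadakis, H.~Gaifman, P.~Kanellakis, and M.~Vardi. Decidable optimization problems for database logic programs. In \emph{STOC}, 1988.
\bibitem{FPSS23} D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A simple algorithm for consistent query answering under primary keys. In \emph{ICDT}, 2023. arXiv:2301.08482.
\bibitem{F15} G.~Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? \emph{ACM Trans. Comput. Log.} 16(1), 2015.
\bibitem{FSS84} M.~Furst, J.~Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17, 1984.
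\bibitem{FM07} A.~Fuxman and R.~Miller. First-order query rewriting for inconsistent databases. \emph{J. Comput. Syst. Sci.} 73(4), 2007.
\bibitem{GMSV93} H.~Gaifman, H.~Mairson, Y.~Sagiv, and M.~Vardi. Undecidable optimization problems for database logic programs. \emph{J. ACM} 40(3), 1993.
\bibitem{H26} M.~Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
\bibitem{HKMV95} G.~Hillebrand, P.~Kanellakis, H.~Mairson, and M.~Vardi. Undecidable boundedness problems for Datalog programs. \emph{J. Log. Program.} 25(2), 1995.
\bibitem{H66} P.~Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symb. Log.} 31(2), 1966.
\bibitem{KO08} J.~Kari and N.~Ollinger. Periodicity and immortality in reversible computing. In \emph{MFCS}, 2008.
\bibitem{KKPZ21} S.~Kikot, A.~Kurucz, V.~Podolskii, and M.~Zakharyaschev. Deciding boundedness of monadic sirups. In \emph{PODS}, 2021. arXiv:2108.00433.
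\bibitem{KP12} P.~Kolaitis and E.~Pema. A dichotomy in the complexity of consistent query answering for queries with two atoms. \emph{Inf. Process. Lett.} 112(3), 2012.
\bibitem{KOW21} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on path queries. In \emph{PODS}, 2021. arXiv:2309.15270.
\bibitem{KOW24} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on rooted tree queries. \emph{Proc. ACM Manag. Data} 2(2), 2024. Cited in the numbering of arXiv:2310.19642.
\bibitem{KS14} P.~Koutris and D.~Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In \emph{ICDT}, 2014.
\bibitem{KW17} P.~Koutris and J.~Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. \emph{ACM Trans. Database Syst.} 42(2), 2017.
\bibitem{KW21} P.~Koutris and J.~Wijsen. Consistent query answering for primary keys in Datalog. \emph{Theory Comput. Syst.} 65(1), 2021.
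\bibitem{M99} J.~Marcinkowski. Achilles, Turtle, and undecidable boundedness problems for small DATALOG programs. \emph{SIAM J. Comput.} 29(1), 1999.
\bibitem{Mi67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{PSS24} A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A dichotomy in the complexity of consistent query answering for two atom queries with self-join. \emph{Proc. ACM Manag. Data} 2(2), 2024. arXiv:2309.12059.
\bibitem{W12} J.~Wijsen. Certain conjunctive query answering in first-order logic. \emph{ACM Trans. Database Syst.} 37(2), 2012.
\bibitem{W13} J.~Wijsen. Charting the tractability frontier of certain conjunctive query answering. In \emph{PODS}, 2013. Cited in the numbering of arXiv:1301.1003.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:pointer}}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
\fbox{1.}
\textbf{Case $q=\sy{wide}(Q)$.}
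Call a constant $d$ \emph{solid} if $\db$ has both an $R$-fact and an $S$-fact with key value $d$, and all facts with key value $d$ carry the same tuple $(e_1,\dots,e_w)$ in positions $2,\dots,w+1$. For solid $d$, put $h_\ell(d)=e_\ell$, and let $\menu{d}$ be the set of last entries of the $R$-facts with key value $d$. At other constants, no $h_\ell$ is defined and the menu is empty. These definitions are first-order.

Suppose that the pointer database is certain for $Q$, and consider a repair of $\db$. The last entries of its $R$-facts define a selection on the solid constants, and this selection realizes some embedding $\theta$. Every source is mapped to a solid constant. Hence $\theta$ extends to the fresh variables of $q$ so that $\theta(q)$ is included in the repair.

Conversely, suppose that a selection $\sigma$ realizes no embedding. At a solid constant $d$, choose the $S$-fact and the $R$-fact with last entry $\sigma(d)$. If $d$ is not solid but is the key value of both an $R$-fact and an $S$-fact, then some such pair of facts disagrees on positions $2,\dots,w+1$; choose that pair. Choose arbitrarily in the remaining blocks. A valuation of $q$ into this repair must map every source to a solid constant. It would then give an embedding realized by $\sigma$. So the repair falsifies $q$.

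\textbf{Case $q=\sy{bin}(Q)$.}
Put $h_\ell(d)=e$ if the $H_\ell$-block and the $H_\ell'$-block with key value $d$ are $\{H_\ell(\underline{d},e)\}$ and $\{H_\ell'(\underline{d},e)\}$, and leave $h_\ell(d)$ undefined if there is no such $e$. Put $\menu{d}=\{e\mid V(\underline{d},e)\in\db\}$. The $V$-facts of a repair define a selection, and an embedding realized by this selection maps $q$ into the repair.

Conversely, given a selection $\sigma$, choose the $V$-facts according to $\sigma$. Whenever $h_\ell(d)$ is undefined and both blocks are nonempty, choose an $H_\ell$-fact and an $H_\ell'$-fact with different second entries. Choose arbitrarily elsewhere. Every valuation of $q$ into this repair is an embedding realized by $\sigma$.

\fbox{2.}
Applied to the listing of a regular pointer database, the above definitions return that pointer database, except for nodes that occur in no fact. Such nodes are not used by any realized embedding.
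\end{proof}

\section{Proofs of Section~\ref{sec:construction}}

For a tree $u$, let $\|u\|\in\mathbb{N}\cup\{\infty\}$ be the number of consecutive symbols $\suc$ starting at its root. Call $u$ \emph{small} if $u=\num{m}$ for a natural number $m\leq T+1$. The proof of Lemma~\ref{lem:runs} uses two sublemmas.

\begin{sublemma}\label{sub:small}
If $\num{m}$ is small, then the run from $\call(\num{m},K)$ reaches $\ret(\num{m},K)$ after $\delta_m$ steps, where $\delta_m\geq2^m$ does not depend on the tree $K$.
\end{sublemma}

\begin{proof}
We use induction on $m$. For $m=0$, apply R1. For $m\geq1$, rule R2 gives $\call(\num{0},\upp(\num{m-1},\gamma_0,K))$. By the induction hypothesis and R3, the run passes through
\begin{equation}\label{eq:up}
\call\big(\num{i},\upp(\num{m-1-i},\gamma_i,K)\big)\qquad\text{for }i=0,1,\dots,m-1.
\end{equation}
The required transitions exist because $m-1\leq T$. When the last of these calls has returned, R4 applies. By the induction hypothesis and R5, the run then passes through
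\[
\call\big(\num{i},\down(\num{m-1-i},K)\big)\qquad\text{for }i=m-1,\dots,1,0.
\]
Finally, R1 and R6 give $\ret(\num{m},K)$. The argument $\num{m-1}$ is called twice, so $\delta_m\geq2\delta_{m-1}$.
\end{proof}

\begin{sublemma}\label{sub:large}
If $T<\infty$, there is a number $\Delta$ with the following property for all trees $u$ and $K$. Within $\Delta$ steps, the run from $\call(u,K)$ reaches $\ret(u,K)$ if $u$ is small, and reaches a tree to which no rule applies if $u$ is not small.
\end{sublemma}

\begin{proof}
There are finitely many small trees, and Sublemma~\ref{sub:small} covers them. Suppose that $u$ is not small. If $\|u\|=0$, then the root of $u$ is neither $\suc$ nor $\nil$, so no rule applies. Otherwise let $m=\min(\|u\|,T+1)$, and write $u=\suc^{i+1}(v_i)$ for $0\leq i<m$. By R2, R3, and Sublemma~\ref{sub:small}, the run passes through
\[
\ret\big(\num{i},\upp(v_i,\gamma_i,K)\big)\qquad\text{for }i=0,1,\dots,m-1,
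\]
within a number of steps that is bounded independently of $u$ and $K$.

Consider the last of these trees. Rule R4 does not apply, since $v_{m-1}=\nil$ would make $u=\num{m}$ small. Rule R3 does not apply either. Indeed, if $m=T+1$, then $\gamma_{m-1}$ is a halting configuration; otherwise $m=\|u\|$, and the root of $v_{m-1}$ is not $\suc$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
\fbox{1.}
Assume $T<\infty$, and consider a maximal run. By Sublemma~\ref{sub:large}, within $\Delta$ steps it either stops or reaches a tree with root $\ret$. Divide the rest of the run into \emph{moves}. A \emph{pop} is a move that consists of one step by R6. Any other move consists of one step by R3, R4, or R5, followed by the at most $\Delta$ steps described in Sublemma~\ref{sub:large}. Such a move is \emph{complete} if the argument of the call is small, in which case it ends in a tree with root $\ret$. An incomplete move ends the run.

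Consider a sequence of consecutive complete moves without a pop. After an R3-move, the second argument of $\ret$ has root $\upp$. After an R4-move or R5-move, it has root $\down$. So the sequence consists of R3-moves, then at most one R4-move, and then R5-moves. Each of these moves ends with a small first argument. This argument increases by one in an R3-move and decreases by one in an R5-move. There are $T+2$ small trees, so the sequence has at most $2T+5$ moves.

It remains to bound the number of pops. Define the \emph{weight} of $\ret(u,\upp(v,c,K))$ and of $\ret(u,\down(v,K))$ to be $\|u\|+\|v\|$, which may be infinite. Every tree with root $\ret$ to which a rule applies has one of these forms. Inspection of R3, R4, and R5 shows that complete moves preserve the weight. A pop from a tree of weight $W$ leads to a tree $\ret(u,K)$ with $\|u\|=W+1$. By induction, $\|u\|\geq m$ after the $m$th pop.

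After pop number $T+3$, rule R6 is therefore not applicable, and each of R3, R4, and R5 produces a call whose argument $u'$ has $\|u'\|\geq T+2$. This argument is not small, so the run stops within $\Delta$ further steps. Hence there are at most $T+3$ pops, and the length of the run is bounded in terms of $T$ and $\Delta$.

\fbox{2.}
Define \emph{genuine} trees inductively: $\nil$ is genuine, and if $K$ is genuine, then so are $\down(v,K)$ and $\upp(v,\gamma_i,K)$, for every tree $v$ and every configuration $\gamma_i$ of the computation. The second argument of an initial tree is genuine, and every rule preserves this property. For R3, this holds because $M$ is deterministic. If a final tree has a genuine second argument, then some $\gamma_i$ has state $\sy{rej}$.

Conversely, suppose that $M$ rejects $n$. By~\eqref{eq:up}, the run from the initial tree $\call(\num{T+1},\nil)$ reaches the final tree $\call(\num{T},\upp(\num{0},\gamma_T,\nil))$.

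\fbox{3.}
Assume $T=\infty$, and let $m=\lceil\log_2L\rceil$. By Sublemma~\ref{sub:small}, the run from $\call(\num{m},\nil)$ has at least $L$ steps. Each of its trees has the form $\call(\num{i},K)$ or $\ret(\num{i},K)$, where $K$ is a nest of $\upp$ and $\down$ symbols that ends in $\nil$. Let $\num{j_1},\dots,\num{j_r}$ be their first arguments, from the outside in. The rules preserve two invariants. First,
\[
i+\sum_{a=1}^{r}(j_a+1)=m.
\]
Second, if the $a$th symbol of the nest is $\upp$, then it holds the configuration $\gamma_e$ with $e=i+\sum_{b<a}(j_b+1)<m$.

So the tree is determined by its root, the kinds of the $r$ symbols, and the numbers $i,j_1,\dots,j_r$ written in unary. This description has $O(m)$ bits, and each rule can be carried out on it directly. Since $M$ and $n$ are fixed, each $\gamma_e$ with $e<m$ can be recomputed in space $O(m)$ when it has to be printed. Thus the first $L$ steps can be generated in space $O(\log L)$.
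\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:syntax}]
Each source is the key of exactly two atoms, and no other variable is a key. A source of $Q_n$ that is not auxiliary has as targets its first auxiliary variable and, if it is a port, one of $t$ and $f$. An auxiliary source has as targets at most the next auxiliary variable and one variable that is not auxiliary. A guard has pairwise distinct targets. No source is its own target, so no atom repeats a variable.

For every variable of $Q_n$, the sets among $X_0,\dots,X_{n+1}$ that contain it are consecutive. Moreover, every source of $Q_n$ lies in some $X_j$ together with all its targets. Arrange the $R$-atoms with keys $g_0,\dots,g_{n+1}$ in a path. Attach every other $R$-atom to the $R$-atom of a guard $g_j$ such that $X_j$ contains its key and all targets of that key. Attach every $S$-atom to the $R$-atom with the same key, which contains all its variables. A guard, and each fresh variable introduced by $\sy{wide}$, occurs within one such pair only. The result is a join tree.

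Let $F$ be an atom with key $x$. Because of the other atom with key $x$, the set $F^{+,q_n}$ contains the variables in the first $w+1$ positions of $F$. If $F$ is an $R$-atom, there is one more variable $y$. If $x$ is not a port, then $y$ occurs in no other atom, and hence in no label. If $x$ is a port, then $y\in\{t,f\}$, and the $S$-atoms that express $x.\sy{one}=t$ and $x.\sy{zero}=f$ give $y\in F^{+,q_n}$. So, in any join tree, every label of an edge incident with $F$ is included in $F^{+,q_n}$. Therefore $F$ attacks no atom.
\end{proof}

\end{document}
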